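# Testing Covariate Effects in Gaussian Graphical Regression without Sparsity, under Block-Independent Adjustment Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian graphical regression, the precision matrix of $p$ responses is an affine function of covariates. Existing high dimensional inference for this model needs almost all coefficients to vanish. We test whether one binary covariate has any effect on the graph, adjusting for $q$ others, when every coefficient may be nonzero. We assume that the precision matrix has eigenvalues in $[1,\kappa]$ at every covariate profile. We also assume that, up to a bounded density factor, the adjustment covariates form known independent discrete blocks whose values have probability at least $1/b$. The tested covariate may depend on them arbitrarily, subject to average overlap. Put

$$\gamma(b)=\frac{\log b}{2\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}}.$$

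We show that order $\varepsilon^{-\gamma(C_0b)}\log(pq)$ subjects suffice to detect an effect of size $\varepsilon$, where $C_0$ is an absolute constant. Order $\varepsilon^{-\gamma(b)}\log q$ subjects are necessary when $p$ and $q$ exceed fixed powers of the sample size. In that regime the optimal exponent is of order $\sqrt\kappa\log b$, and its leading constant is determined as $b$ grows. The main tool is a polynomial entropy bound for inverses of affine matrix functions that does not depend on their dimension. The test is not claimed to run in polynomial time.

*Keywords:* balancing weights, detection boundary, graphical model with covariates, metric entropy, non-sparse inference.

## 1 Introduction

Gaussian graphical regression describes how a gene network changes with the characteristics of a subject (Zhang and Li, 2023, 2025; Liu and Yu, 2024). A basic question in such studies is whether a given variant, exposure or tumor subtype changes the network at all, once the remaining covariates are accounted for. This hypothesis concerns a whole coefficient matrix, and so involves all nodes at once.

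Meng, Zhang and Li (2024) opened the study of high dimensional inference in this model. Their debiased estimator gives normal limits for fixed contrasts within one node. It requires bounded degrees and a total number $s_e$ of nonzero coefficients with $s_e\log(pq)=o(\sqrt n/\log n)$. Evidence from different nodes is to be combined by a multiplicity correction. These conditions exclude a network in which every gene has a neighbor and $p>\sqrt n$. They also exclude a network shaped by very many variants.

Two obstacles appear without sparsity. First, dense precision matrices cannot be fitted when $p$ is far larger than $n$. One can work with covariances instead, but the covariance is the inverse of an affine function and contains covariate interactions of every order. Second, the tested covariate may be associated with any of these interactions. A conditional randomization test would need its conditional law (Candès et al., 2018), and conditional independence cannot in general be tested without structure (Shah and Peters, 2020).

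We show that the eigenvalue bounds of the model supply enough structure when the adjustment covariates come in independent discrete blocks. We have three results.

1. All covariance entries, from models of every dimension, can be approximated by one finite family of functions. Its log-cardinality is polynomial in the inverse accuracy and logarithmic in $q$.
2. Balancing this family gives a test with finite sample guarantees under average overlap. For effects spread across the network, the required sample size does not depend on $p$.
3. For $p\ge n^6$ and $q\ge n^2$, a lower bound gives the same form of dependence on $\kappa$, $b$ and $q$. It also shows that bounded, well-conditioned covariates are not enough by themselves.

The closest statistical work treats other settings. Li and Chen (2012) and Cai, Liu and Xia (2013) compare two high dimensional covariance matrices without adjustment; our two statistics are simple weighted versions of theirs. Kim, Liu and Kolar (2021) allow two dense networks with a sparse difference, again without adjustment. Hudson and Shojaie (2022) adjust network comparisons for a few covariates. Bradic, Fan and Zhu (2022) study tests in non-sparse linear models. Our results do not contain those of Meng et al. (2024), who allow more general covariates and obtain intervals for individual edges.

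The closest approximation results are those of Eskenazis and Ivanisvili (2022), for bounded polynomials on the Boolean cube, and Arunachalam et al. (2024), for polynomials arising from quantum query algorithms. At degree $k$ and accuracy $\eta$, their bounds contain a factor $\eta^{-\Theta(k)}$. We need $k\asymp\log(1/\eta)$, so this factor would not be polynomial. For products of affine contractions on the cube we obtain $(2^k/\eta)^{O(1)}$. Inverses of affine families are also central to parametric elliptic equations, where rates are derived from summability conditions on the coefficients (Cohen, DeVore and Schwab, 2011).

Section 2 sets up the problem. Section 3 presents the test, Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the supplement. The paper is theoretical and reports no experiments.

## 2 The Preamble

We write $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the operator, Frobenius, nuclear and entrywise maximum norms, and $\|\cdot\|_0$ counts nonzero entries. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. Unnumbered constants $c,C$ may change from line to line.

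### 2.1 Gaussian graphical regression and the hypothesis

We observe $n$ independent copies $(u^{(i)},t^{(i)},z^{(i)})$ of $(U,T,Z)\in\mathbb R^q\times\{0,1\}\times\mathbb R^p$, where

$$Z\mid (U,T)=(u,t)\sim N_p\{0,\Sigma(u,t)\},\qquad \Sigma(u,t)^{-1}=\Omega(u,t)=B_0+\sum_{l=1}^q u_lB_l+tA. \tag{1}$$

As in Meng et al. (2024), the conditional mean is known and has been subtracted. The symmetric matrices $B_0,\dots,B_q,A$ are unknown and may be fully dense.

We test $H_0:A=0$. A nonzero effect is measured by

$$e(A)=\frac{\|A\|_F}{\sqrt{\min(\|A\|_0,p)}}.$$

For a sparse effect this is the root mean square of the nonzero entries. For a dense effect it is the root mean square of the row norms.

### 2.2 Covariate blocks and covariance functions

The coordinates of $U$ are divided into $m\le q$ known blocks $U_{(1)},\dots,U_{(m)}$. Block $h$ takes values in a known finite set $\mathcal U_h$, and $\mathcal U=\prod_h\mathcal U_h$. A block may be a single variant or a group of linked variants. For an integer $b\ge2$, a law $\mu=\bigotimes_h\mu_h$ on $\mathcal U$ is *$b$-regular* if $\mu_h(a)\ge1/b$ for all $h$ and all $a\in\mathcal U_h$.

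Fix $\kappa\ge2$ and define

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma(x)=\frac{\log x}{2\log(1/\rho)}.$$

For $x\ge1$ we have $\frac15\sqrt\kappa\log x\le\gamma(x)\le\frac14\sqrt\kappa\log x$.

A matrix function on $\mathcal U$ is *additive* if it is a sum of functions of single blocks. Let $\mathcal F$ consist of all functions

$$u\mapsto\operatorname{tr}\{M\Omega(u)^{-1}\},$$

where $\|M\|_*\le1$ and $\Omega$ is additive and symmetric, **of any dimension**, with $I\preceq\Omega(u)\preceq\kappa I$ on $\mathcal U$. Under these eigenvalue bounds, every entry of $\Sigma(\cdot,0)$ belongs to $\mathcal F$.

## 3 Balanced Testing of Covariate Effects via Dimension-Free Approximation

Our method rests on the following fact.

**Proposition 1.** *There is an absolute constant $C_1$ with the following property. For every $\eta\in(0,1/2]$ there is a finite family $\mathcal G_\eta$ of functions $\mathcal U\to[-1,1]$ such that*

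$$\log|\mathcal G_\eta|\le C_{\kappa,b}\,\eta^{-\gamma(C_1b)}\log(2q),\qquad \sup_{f\in\mathcal F}\min_{g\in\mathcal G_\eta}\|f-g\|_\mu\le\eta$$

*for every $b$-regular law $\mu$. The family does not depend on $\mu$.*

We weight the subjects so that the groups $T=0$ and $T=1$ are balanced on $\mathcal G_\eta$. Let $w$ be the minimum-norm solution of the linear program

$$\max_{w\in\mathbb R^n}\ \sum_i t^{(i)}w_i\quad\text{subject to}\quad 0\le(2t^{(i)}-1)w_i\le1,\qquad \max_{g\in\mathcal G_\eta}\Big|\frac1n\sum_iw_ig(u^{(i)})\Big|\le\eta. \tag{2}$$

The program is feasible at $w=0$ and does not use the responses. Approximate balancing follows Zubizarreta (2015) and Athey, Imbens and Wager (2018). We analyze (2) by comparison with the overlap weights of Li, Morgan and Zaslavsky (2018).

Define

$$\hat D=\frac1n\sum_iw_iz^{(i)}z^{(i)\top},\qquad \hat V=\frac1{n^2p}\sum_{i\ne i'}w_iw_{i'}\big(z^{(i)\top}z^{(i')}\big)^2 .$$

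The *balanced resolvent* (BARE) test rejects $H_0$ if

$$\max\big\{\|\hat D\|_{\max},\ \max(\hat V,0)^{1/2}\big\}>5\sqrt\Lambda\,\eta, \tag{3}$$

with $\Lambda$ as in the first of the following assumptions.

**Assumption 1.** The law of $U$ has density at most $\Lambda$ with respect to some unknown $b$-regular law $\mu$.

**Assumption 2.** $I\preceq\Omega(u,t)\preceq\kappa I$ for all $u\in\mathcal U$ and $t\in\{0,1\}$.

**Assumption 3.** $E\{\operatorname{Var}(T\mid U)\}\ge\nu>0$.

Assumption 1 allows arbitrary dependence within blocks and a bounded amount between them. The independent Bernoulli design simulated by Meng et al. (2024) has $b=2$ and $\Lambda=1$. Assumption 3 places no model on $P(T=1\mid U)$, so $T$ may be a trait that depends on the whole genome.

In Assumption 2 the lower bound 1 is a choice of units, but it matters that the bounds hold at every profile. For independent signs, they force $\sum_{l\ge1}|x^\top B_lx|\le(\kappa-1)/2$ for each unit vector $x$. They do not force sparsity. For example, take $p=q$ and $B_l=c\,o_lo_l^\top$, where the $o_l$ form an orthonormal basis with no zero entries. Every $B_l$ is then dense, and two typical subjects have precision matrices at Frobenius distance of order $\sqrt p$.

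**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $\eta=\nu\varepsilon/(21\kappa^2\sqrt\Lambda)$. There are an absolute constant $C_0$ and a constant $C=C(\kappa,b,\Lambda,\nu,\alpha)$ such that, if*

$$n\ge C\big\{\varepsilon^{-\gamma(C_0b)}\log(2q)+\varepsilon^{-2}\log p\big\}, \tag{4}$$

*then the test (3) rejects with probability at most $\alpha$ when $A=0$, and with probability at least $1-\alpha$ when $e(A)\ge\varepsilon$.*

*If only $\hat V$ is used in (3), the term $\varepsilon^{-2}\log p$ may be dropped, and the power guarantee holds whenever $\|A\|_F\ge\varepsilon\sqrt p$.*

Thus effects of vanishing size are detectable whenever $\log(pq)=o(n)$. Since $\Omega$ is never estimated, the dependence among the $p$ node-wise regressions plays no role.

The same family also recovers subject-level co-expression.

**Corollary 1.** *Under Assumptions 1 and 2, if $\varepsilon\in(0,1]$ and $n\ge C(\kappa,b,\Lambda,\alpha)\,\varepsilon^{-\gamma(C_0b)}\log(2pq)$, there are estimators $\hat\Sigma_{jl}$ such that, with probability at least $1-\alpha$,*

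$$\max_{j,l}E\{\hat\Sigma_{jl}(U,T)-\Sigma_{jl}(U,T)\}^2\le\varepsilon^2,$$

*where the expectation is over a new subject.*

## 4 Limits of Detection

The exponent in (4) grows with the condition number and with $b$. Both kinds of growth are unavoidable.

**Theorem 2.** *Fix $\kappa\ge2$ and let $n\to\infty$ with $2\le b\le n^{1/4}$, $n^2\le q\le e^n$ and $p\ge n^6$. There are a block structure, a known $b$-regular law of $U$, and two families of models (1) with the following properties.*

1. *All models satisfy Assumptions 1–3 with $\Lambda=1$ and $\nu=1/8$, and $\Omega(u,t)$ has constant diagonal.*
2. *In the first family $A=0$. In the second, $A$ is supported on the single edge $\{1,2\}$ and*
$$e(A)\ge c_\kappa\{(\log q)/n\}^{1/\gamma(b)}.$$
3. *For every test, the worst-case error probabilities over the two families sum to at least $1-o(1)$.*

In the construction, genes 1 and 2 are linked by paths whose routes depend on the covariates. A path reads $k$ blocks on its way out from gene 1 and reads them again on its way in to gene 2. It therefore distinguishes $b^k$ groups of subjects, while its influence decays only as $\rho^{2k}$. Setting $b^k\asymp n/\log q$ gives the exponent.

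Let $\varepsilon_n^*$ be the infimum of the $\varepsilon$ for which, for every block structure, some test has both error probabilities at most $\alpha$ for $A=0$ against $e(A)\ge\varepsilon$ under Assumptions 1–3.

**Corollary 2.** *Fix $\kappa,b\ge2$, $\Lambda\ge1$, $\nu\le1/8$ and $\alpha<1/2$. If $q\ge n^2$, $p\ge n^6$ and $\log(pq)=o(n)$, then for large $n$,*

$$c\Big(\frac{\log q}{n}\Big)^{1/\gamma(b)}\le\varepsilon_n^*\le C\Big(\frac{\log (pq)}{n}\Big)^{1/\gamma(C_0b)} .$$

The two exponents have ratio $1+\log C_0/\log b$. This ratio is bounded by an absolute constant and tends to one as $b\to\infty$, uniformly in $\kappa$. In this regime, root-$n$ detection is impossible once $b\rho^4>1$, even up to logarithmic factors.

Letting $b$ grow with $n$ shows that some condition like Assumption 1 is needed.

**Corollary 3.** *Let $n^2\le q\le e^n$ and $p\ge n^6$. Keep Assumptions 2 and 3, with $\nu\le1/8$. Replace Assumption 1 by the condition that $U\in\{-1,1\}^q$ has mean zero and identity covariance. Then there is a constant $c_\kappa>0$ such that every test of $A=0$ against single-edge effects with $e(A)\ge c_\kappa$ has worst-case error probabilities summing to at least $1-o(1)$.*

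## 5 Conclusions and Discussions

With block-independent discrete adjustment covariates and average overlap, uniform eigenvalue bounds can take the place of sparsity in testing whether a covariate affects a Gaussian graph. The sample size is polynomial in the inverse effect size and logarithmic in the dimensions. In the regime of Corollary 2, the degree of the polynomial is of order $\sqrt\kappa\log b$.

Several limitations remain. The constant $C_0$ from our proof is large, so the exact exponent for a fixed small $b$ is open. Program (2) has one constraint for each member of $\mathcal G_\eta$, and we have no polynomial-time implementation. The lower bound needs large $p$ and $q$, and faster rates may hold in smaller models. Finally, it would be useful to extend Proposition 1 to Markov covariates, which are a more realistic model of linkage.

## Supplement

### S1 Proof of Proposition 1

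In this section $u_h$ denotes block $h$, and $\mu$ is $b$-regular. Let $E_h$ average over block $h$ and put $\delta_h=I-E_h$. For $S\subseteq[m]$, let $E_S$ and $\delta_S$ be the corresponding products.

We use the orthogonal decomposition $f=\sum_Sf_S$, where $f_S=\delta_SE_{S^c}f$ (Efron and Stein, 1981). It satisfies $\delta_Sf=\sum_{S'\supseteq S}f_{S'}$. A function has *degree* at most $k$ if $f_S=0$ for $|S|>k$.

Let $\mathcal P_k$ consist of the functions

$$x^\top L_1(u)\cdots L_k(u)y,$$

where $\|x\|,\|y\|\le1$ and the $L_j$ are additive, of any compatible dimensions, with $\|L_j(u)\|\le1$ on $\mathcal U$. Its members have degree at most $k$, and $\mathcal P_j\subseteq\mathcal P_k$ for $j\le k$. Direct sums show that $\mathcal P_k$ and $\mathcal F$ are convex. Both classes are symmetric and closed under fixing a block, and hence under $E_h$.

A family of functions has *cost* $H$ if it has at most $(2m)^H$ members and each depends on at most $H$ blocks. Costs add when a function is assembled from members of several families. Nets are taken in $L_2(\mu)$ and need not lie in the class they approximate. Throughout, $k\ge1$, $\eta\le1/2$, and "poly" denotes a quantity at most $(2^k/\eta)^C$ with $C$ absolute.

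**Lemma 1.** *For the uniform law on $\{-1,1\}^m$, the class $\mathcal P_k$ has an $\eta$-net of cost poly.*

*Proof.* Let $f=x^\top L_1\cdots L_ky$ with $L_j(s)=L_{j0}+\sum_hs_hL_{jh}$. Write $\hat f(S)$ for its Walsh coefficients and $\Pi_r$ for the projection onto Walsh degree exactly $r$.

*Step 1: reduction to top-degree parts.* Let $X_h$ and $Y_h$ act on the $h$th factor of $(\mathbb R^2)^{\otimes m}$ as $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, and let $\zeta=\{(1,0)^\top\}^{\otimes m}$. The matrices $W_h(\theta)=\cos\theta_h\,X_h+\sin\theta_h\,Y_h$ are commuting symmetric involutions. Put

$$\mathbf L_j(\theta)=L_{j0}\otimes I+\sum_hL_{jh}\otimes W_h(\theta).$$

Simultaneous diagonalization gives $\|\mathbf L_j(\theta)\|\le1$ and

$$(x\otimes\zeta)^\top\mathbf L_1(\theta)\cdots\mathbf L_k(\theta)(y\otimes\zeta)=\sum_S\hat f(S)\prod_{h\in S}\sin\theta_h. \tag{5}$$

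Define $N_j(s)=\sum_hs_hL_{jh}\otimes Y_h$. The $Y_h$ are diagonal sign matrices, so

$$\|N_j(s)\|\le\max_{s'}\|L_j(s')-L_j(-s')\|/2\le1.$$

For $J\subseteq[k]$, let $F_J(s)$ be the left side of (5) with factor $N_j(s)$ for $j\in J$ and factor $\mathbf L_j(0)$ otherwise.

Differentiate (5) once in each $\theta_h$, $h\in S$, at $\theta=0$. The right side gives $\hat f(S)$. On the left, each factor is additive in $\theta$, so different derivatives must fall on different factors. The result is a sum over sets $J$ with $|J|=|S|$ and bijections $J\to S$. For each $J$, the sum over bijections equals $\hat F_J(S)$. Therefore

$$f=\sum_{J\subseteq[k]}\Pi_{|J|}F_J. \tag{6}$$

*Step 2: reduction of dimension.* Fix $J$ with $r=|J|\ge1$. Absorb the constant factors and write $F_J=M_1(s)\cdots M_r(s)$, where each $M_j$ is linear in $s$ and has norm at most one.

If vector functions $a$ and $c$ have degrees at most $j$ and $r-j$, then the coefficient of $\langle a,c\rangle$ at a set $S$ of size $r$ is

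$$\sum_{S_1\subseteq S,\,|S_1|=j}\langle\hat a(S_1),\hat c(S\setminus S_1)\rangle.$$

Cauchy–Schwarz and Parseval give, for independent $s,s'$,

$$\|\Pi_r\langle a,c\rangle\|_\mu^2\le2^rE\langle a(s),c(s')\rangle^2. \tag{7}$$

Take $a^\top=M_1\cdots M_j$ and $c=M_{j+1}\cdots M_r$. Let $P$ project onto the $d$ leading eigenvectors of $E(aa^\top)$. This matrix has trace at most one, so its remaining eigenvalues are at most $1/d$. Apply (7) to $(I-P)a$ and $c$. It shows that inserting $P$ between $M_j$ and $M_{j+1}$ changes $\Pi_rF_J$ by at most $2^{r/2}d^{-1/2}$.

All factors remain linear contractions after the insertion. We may thus treat $j=1,\dots,r-1$ in turn, as in tensor-train truncation (Oseledets, 2011). Afterwards all factors can be taken to have at most $d$ rows and columns, and we pad them with zeros to fixed sizes.

*Step 3: rounding.* Each entry of each factor is a linear form bounded by one on the cube. Its coefficient vector therefore has $\ell_1$ norm at most one. Round the coefficients toward zero to multiples of $1/N$. There are at most $(2m+1)^N$ results, each involves at most $N$ variables, and the squared $L_2$ error is at most $1/N$.

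At each $s$, project each rounded matrix onto the operator-norm unit ball in the Frobenius metric. This does not increase its error. By telescoping, the product changes by at most $rd/\sqrt N$ in $L_2$. Applying $\Pi_r$ increases neither this error nor the set of variables involved. For $J=\emptyset$, round the constant $F_J$ to a multiple of $1/N$.

By (6), the total error is at most $2^kk(2^{k/2}d^{-1/2}+dN^{-1/2})$, and the cost is at most $2^{k+1}kd^2N$. Take $d=\lceil4k^28^k/\eta^2\rceil$ and $N=\lceil4k^24^kd^2/\eta^2\rceil$. ∎

**Lemma 2.** *For $0\le j\le k$, the members of $\mathcal P_k$ of degree at most $j$ have an $\eta$-net of cost $b^j\log(2b)\cdot$poly.*

*Proof.* Let $g$ be such a function, and draw $u,v$ independently from $\mu$. For $s\in\{-1,1\}^m$, let $\phi(s)$ be $g$ evaluated with block $h$ equal to $u_h$ if $s_h=1$ and to $v_h$ otherwise. Then $\phi$ belongs to the class of Lemma 1, and

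$$E\{\hat\phi(S)\mid u_S\}=2^{-|S|}g_S(u_S).$$

Let $\psi_{S,u}$ be $\delta_S$ applied to the function $x\mapsto1\{x_S=u_S\}/\mu(u_S)$. These functions are orthogonal for distinct $S$, and $\|\psi_{S,u}\|_\mu^2\le b^{|S|}$. For any random variable $\xi$ determined by $(u,v)$, we have $E(\xi\psi_{S,u})=\delta_SE(\xi\mid u_S=\cdot\,)$. Hence

$$g=E\sum_{|S|\le j}2^{|S|}\hat\phi(S)\psi_{S,u}.$$

Replace $\phi$ by a nearest point $\phi'$ of the net from Lemma 1, at accuracy $\eta/2^{k+1}$, and call the resulting random sum $\Phi$. Orthogonality and Jensen's inequality give

$$\|E\Phi-g\|_\mu^2\le4^jE\sum_S\{\hat\phi(S)-\hat\phi'(S)\}^2\le\eta^2/4,\qquad \|\Phi\|_\mu^2\le4^{j+1}b^j.$$

We now use Maurey's sampling argument (Pisier, 1981). The average of $\lceil4^{j+2}b^j/\eta^2\rceil$ independent copies of $\Phi$ has mean squared distance at most $\eta^2/4$ from $E\Phi$. Some realization is therefore within $\eta$ of $g$.

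Each $\Phi$ is determined by $\phi'$ and by the values of $u$ on the blocks that $\phi'$ involves. It depends on those blocks only. Its possible values thus have cost $\log(2b)\cdot$poly, and the result follows. ∎

Lemma 2 gives $b^{2k}$ for $\mathcal P_{2k}$. The next lemma halves this exponent, which is what matches the lower bound.

**Lemma 3.** *The class $\mathcal P_{2k}$ has an $\eta$-net of cost $b^k\log(2b)\cdot$poly.*

*Proof.* Cut the product in the middle and write $f=\langle a,c\rangle$, with $a^\top=x^\top L_1\cdots L_k$ and $c=L_{k+1}\cdots L_{2k}y$.

*Step 1: separating shared blocks.* Expand $a$ and $c$ into components. On each block shared by a pair of components, use $I=\delta_h+E_h$. This gives

$$f=\sum_{R,Q,S,S'\ \text{disjoint}}\delta_RE_Q\langle a_{R\cup Q\cup S},\,c_{R\cup Q\cup S'}\rangle. \tag{8}$$

Let $\sigma$ range over the assignments of values to sets $R$ of at most $k$ blocks. Define a kernel on the other blocks by

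$$\Xi_\sigma(v,v')=\sum_{Q\subseteq R^c}E_{\xi\sim\mu}\big\langle(\delta_{R\cup Q}a)(\sigma,\xi_Q,v),\ (\delta_{R\cup Q}c)(\sigma,\xi_Q,v')\big\rangle, \tag{9}$$

where $v$ and $v'$ supply the blocks outside $R\cup Q$. It has degree at most $k-|R|$ in each argument.

For any kernel $\Xi$, let $\Xi_{S,S'}$ be its components under $\mu\otimes\mu$, and set

$$(\diamond\Xi)(v)=\sum_{S\cap S'=\emptyset,\ |S|,|S'|\le k}\Xi_{S,S'}(v,v).$$

Then (8) reads $f=\mathcal S(\Xi)$, where $\mathcal S$ is the linear map

$$\mathcal S(\Xi)=\sum_{|R|\le k}\delta_R\big[u\mapsto(\diamond\Xi_{u_R})(u_{R^c})\big].$$

A term of $\diamond\Xi$ lies in the component indexed by $S\cup S'$ and has the same norm as $\Xi_{S,S'}$. Each component receives at most $4^k$ terms. In the sum over $R$, only components indexed by at most $3k$ blocks occur, and each receives terms only from its at most $8^k$ subsets $R$. So for every family of kernels,

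$$\|\mathcal S(\Xi)\|_\mu^2\le32^k\sum_\sigma\mu(\sigma)\|\Xi_\sigma\|_{\mu\otimes\mu}^2. \tag{10}$$

*Step 2: discarding small singular values.* Formula (9) is an inner product of a vector function of $v$ with one of $v'$. The nuclear norm of the associated integral operator is at most the product of their $L_2$ norms. Also,

$$\sum_{R\cap Q=\emptyset}\|\delta_{R\cup Q}a\|_\mu^2=\sum_S3^{|S|}\|a_S\|_\mu^2\le3^k,$$

and the same holds for $c$. By Cauchy–Schwarz,

$$\sum_\sigma\mu(\sigma)\|\Xi_\sigma\|_*\le3^k. \tag{11}$$

In the singular value decomposition of each $\Xi_\sigma$, keep the $n_\sigma$ terms whose singular value exceeds $\tau=\eta^2/(4\cdot96^k)$. By (10) and (11), this changes $f$ by at most $(96^k\tau)^{1/2}=\eta/2$. Moreover $\sum_\sigma\mu(\sigma)n_\sigma\le3^k/\tau$. Since $\mu(\sigma)\ge b^{-|R|}$, at most $b^r3^k/\tau$ terms with $|R|=r$ are kept.

*Step 3: the singular functions are again matrix products.* Let $\mathcal K$ be the set of kernels that belong to $\mathcal P_k$ in either argument whenever the other is fixed. We claim that

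$$\Xi_\sigma\in c_k\mathcal K,\qquad c_k=\{4(6e)^4\}^k. \tag{12}$$

The kernel $G(v,v')=\langle(\delta_Ra)(\sigma,v),(\delta_Rc)(\sigma,v')\rangle$ lies in $4^k\mathcal K$. Let $\mathsf A_h$ replace $v_h$ and $v'_h$ by one common draw from $\mu_h$ and average. Let $\mathsf B_h$ do the same with two independent draws. Both operators preserve $\mathcal K$, and (9) states that

$$\Xi_\sigma=\prod_{h\notin R}(I+\mathsf A_h-\mathsf B_h)G.$$

For scalars $s,s'$, consider

$$\Psi(s,s')=\prod_{h\notin R}\{(1-s-s')I+s\mathsf A_h+s'\mathsf B_h\}G.$$

Each component of $G$ involves at most $2k$ blocks, and the factors for all other blocks leave it unchanged. Thus $\Psi$ is a polynomial of degree at most $2k$. It lies in $4^k\mathcal K$ on $[0,1/2]^2$, and $\Psi(1,-1)=\Xi_\sigma$.

Interpolate in each variable at the nodes $i/(4k)$, $0\le i\le2k$. At $\pm1$, the absolute Lagrange weights sum to at most

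$$\sum_{i=0}^{2k}\frac{(6k)^{2k}}{i!(2k-i)!}\le(6e)^{2k}.$$

This proves (12).

*Step 4: counting.* Write a retained term as $\phi\otimes\psi$, where $\|\psi\|_\mu=1$ and $\|\phi\|_\mu=\lambda\in(\tau,c_k]$. Then

$$\phi=\int\Xi_\sigma(\cdot,v')\psi(v')\,d\mu(v'),\qquad \psi=\lambda^{-2}\int\Xi_\sigma(v,\cdot)\phi(v)\,d\mu(v).$$

By (12), $\phi\in c_k\mathcal P_k$ and $\psi\in(c_k/\tau)\mathcal P_k$. Both have degree at most $k-|R|$.

Use Lemma 2 to approximate each within $\tau'=\tau^2/(3c_k^2)$, at cost $b^{k-|R|}\log(2b)\cdot$poly. The term changes by at most $3c_k\tau'$. By (12) again, $n_\sigma\le c_k^2/\tau^2$. So (10) bounds the additional squared error by

$$32^k\cdot9c_k^2\tau'^2\cdot\frac{c_k^2}{\tau^2}\cdot\frac{3^k}{\tau}=96^k\tau=\frac{\eta^2}4.$$

Specifying $\sigma$ costs at most $k\log_2(2b)$ per term. The total cost is at most $\sum_{r\le k}b^r\,b^{k-r}\log(2b)\cdot$poly, as claimed. ∎

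*Proof of Proposition 1.* Since $2\log(1/\rho)<4$ for $\kappa\ge2$,

$$\gamma(x)+s\le\gamma(e^{4s}x)\qquad(s\ge0). \tag{13}$$

Any fixed power of $1/\eta$ can thus be absorbed by multiplying $b$ by an absolute constant.

The matrix $L=\{(\kappa+1)I-2\Omega\}/(\kappa-1)$ is an additive contraction. We use the classical Chebyshev expansion of an inverse (compare Demko, Moss and Smith, 1984):

$$\Omega^{-1}=\kappa^{-1/2}\Big\{I+2\sum_{j\ge1}\rho^j\mathsf T_j(L)\Big\}.$$

Its coefficients sum to one, and those with $j>2k$ sum to at most $\rho^{2k}$. The absolute monomial coefficients of $\mathsf T_j$ sum to at most $3^j$. Every $f\in\mathcal F$ is therefore uniformly within $\rho^{2k}$ of $9^k\mathcal P_{2k}$.

Take $k=\lceil\log(6/\eta)/\{2\log(1/\rho)\}\rceil$, so that $\rho^{2k}\le\eta/6$ and $x^k\le x(6/\eta)^{\gamma(x)}$ for $x\ge1$. Apply Lemma 3 at accuracy $\eta/(6\cdot9^k)$. With (13), this gives for every $2b$-regular law $\mu$ an $(\eta/3)$-net $\mathcal N(\mu)$ of $\mathcal F$, with a common integer cost

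$$H\le C_{\kappa,b}\,\eta^{-\gamma(Cb)},$$

where the constant multiplying $b$ is absolute.

It remains to remove the dependence on $\mu$. Let $\mu$ be $b$-regular and $f\in\mathcal F$. Some set $J$ of at most $H$ blocks satisfies $\|f-f^J\|_\mu\le\eta/3$, where $f^J=E_{J^c}f\in\mathcal F$.

For $h\in J$, let $\mu'_h(a)$ be proportional to $\lceil Hb\mu_h(a)\rceil$. For $h\notin J$, let $\mu'_h$ be uniform. Then $\mu_h\le(1+1/H)\mu'_h$ on $J$. Hence $\mu'$ is $2b$-regular and $\mu_J\le e\mu'_J$.

Choose a point of $\mathcal N(\mu')$ nearest to $f^J$. Average it over the blocks outside $J$ under $\mu'$, and clip it to $[-1,1]$. The result $g$ satisfies

$$\|f-g\|_\mu\le(1+\sqrt e)\eta/3<\eta.$$

There are at most $(2m)^H(Hb)^{Hb}$ pairs $(J,\mu')$. The family of all such $g$ therefore has log-cardinality at most $2H\log(2m)+Hb\log(Hb)$. Since $\log H\le C_{\kappa,b}/\eta$, another use of (13) completes the proof. ∎

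### S2 Proofs of Theorem 1 and Corollary 1

Write $P_n$ and $P$ for sample and population means. Choose $C_0$ so that $\gamma(C_0b)\ge\gamma(C_1b)+4$, which (13) permits. Define

$$D=\frac1n\sum_iw_i\Sigma(u^{(i)},t^{(i)})=D_0+D_1,\qquad D_0=\frac1n\sum_iw_i\Sigma(u^{(i)},0).$$

Under (4) with $C$ large, the failure probabilities below sum to at most $\alpha$, and $2/\sqrt n\le\eta$.

*The weights.* Put $\pi(u)=P(T=1\mid U=u)$ and $w_i^*=t^{(i)}-\pi(u^{(i)})$. These weights satisfy the sign and size constraints in (2). Also $E\{w_i^*g(u^{(i)})\}=0$ and $E(t^{(i)}w_i^*)\ge\nu$. By Hoeffding's inequality, except with probability $2|\mathcal G_\eta|e^{-n\eta^2/2}+e^{-n\nu^2/2}$, the vector $w^*$ is feasible with objective at least $n\nu/2$. On that event,

$$\frac1n\sum_it^{(i)}w_i\ge\nu/2. \tag{14}$$

*The bias.* For $\|M\|_F\le p^{-1/2}$, put $f_M(u)=\operatorname{tr}\{M\Sigma(u,0)\}$. Then $f_M\in\mathcal F$, because $\|M\|_*\le1$. These functions are linear in the feature $\Sigma(u,0)/\sqrt p$, whose Frobenius norm is at most one. For fixed $g\in\mathcal G_\eta$, symmetrization and the contraction inequality give

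$$E\sup_M(P_n-P)|f_M-g|\le2/\sqrt n.$$

By the bounded differences inequality, except with probability $|\mathcal G_\eta|e^{-n\eta^2/2}$, these suprema are at most $2\eta$ for all $g$.

For each $M$, Proposition 1 and Assumption 1 supply a $g$ with $P|f_M-g|\le\sqrt\Lambda\eta$. The constraints in (2) then give

$$|\operatorname{tr}(MD_0)|\le\eta+P_n|f_M-g|\le4\sqrt\Lambda\eta.$$

For each entry of $\Sigma(\cdot,0)$, fix one approximant and use Hoeffding's inequality in the same way. This adds failure probability $p^2e^{-n\eta^2/2}$. Thus

$$\|D_0\|_F/\sqrt p\le4\sqrt\Lambda\eta,\qquad\|D_0\|_{\max}\le4\sqrt\Lambda\eta. \tag{15}$$

*The noise.* Condition on the covariates, which fixes $w$. Since $\Sigma\preceq I$, Bernstein's inequality gives $\|\hat D-D\|_{\max}\le\eta$ except with probability $2p^2e^{-cn\eta^2}$.

The conditional mean of $\hat V$ is within $1/n$ of $\|D\|_F^2/p$. For $i\ne i'$ we have $E(z^{(i)\top}z^{(i')})^4\le9p^2$, and terms with disjoint index pairs are independent. So the conditional variance of $\hat V$ is at most $36/n$. By Chebyshev's inequality, except with probability $C/(n\eta^4)$,

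$$\big|\max(\hat V,0)^{1/2}-\|D\|_F/\sqrt p\big|\le\eta.$$

If $A=0$, then $D=D_0$, and (15) shows that the test does not reject.

*The signal.* We have $\Sigma(u,1)-\Sigma(u,0)=-\Sigma(u,1)A\Sigma(u,0)$, and both covariance matrices dominate $\kappa^{-1}I$. The weights are nonnegative when $t^{(i)}=1$. So (14) gives

$$-\operatorname{tr}(AD_1)\ge\frac{\nu}{2\kappa^2}\|A\|_F^2.$$

The left side is at most $\|A\|_F\|D_1\|_F$. It is also at most $\sqrt{\|A\|_0}\,\|A\|_F\|D_1\|_{\max}$. Hence

$$\max\{\|D_1\|_F/\sqrt p,\ \|D_1\|_{\max}\}\ge\frac{\nu\,e(A)}{2\kappa^2}\ge10.5\sqrt\Lambda\eta.$$

Bias and noise together are at most $5\sqrt\Lambda\eta$, so the test rejects. The failure probabilities used for $\hat V$ do not involve $p$, which proves the last assertion of Theorem 1. ∎

For Corollary 1, treat $T$ as one more block, with uniform reference law. The joint density is then at most $2\Lambda$. Put $\eta=\varepsilon/(2\sqrt\Lambda)$, and let $\hat\Sigma_{jl}$ minimize $P_n(g^2-2gZ_jZ_l)$ over the corresponding family $\mathcal G_\eta$.

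By Bernstein's inequality, all these empirical means are within $\eta^2$ of their expectations with probability at least $1-\alpha$, once $n\ge C\eta^{-4}\log(2p|\mathcal G_\eta|/\alpha)$. Each squared error is then at most $2\Lambda\eta^2+2\eta^2\le\varepsilon^2$. ∎

### S3 Proofs of Theorem 2 and Corollaries 2 and 3

The construction combines an address function (Nisan and Szegedy, 1994) with the idea of encoding a computation in a matrix inverse (Harrow, Hassidim and Lloyd, 2009).

*The covariates.* Let $k\ge1$ be the least integer with $K=b^k\ge4n/\log q$. Then $b^{k-1}<4n/\log q$, and $K\le n^{5/4}$ for large $n$.

Take $k$ independent blocks $u_1,\dots,u_k$, each uniform on $[b]$. Code each by $b$ affinely independent points of $\mathbb R^{b-1}$, so that every function of one block is affine in the covariates. The remaining covariates are independent uniform signs. Split them into two pools of at least $q/3$ signs each.

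For $j\in\{1,2\}$ and each word $a\in[b]^k$, choose an index $h_j(a)$ from pool $j$, uniformly and independently. Define

$$g_j(u)=u_{h_j(u_1,\dots,u_k)}.$$

*A small graph.* Start with nodes 1 and 2. For each $j\in\{1,2\}$, attach to each of these two nodes a complete $b$-ary tree of depth $k$. Its nodes at depth $i$ are the words $(a_1,\dots,a_i)$. The four trees add $K'\le8K$ nodes.

Define a symmetric weight matrix $L$ with zero diagonal as follows.

- A word $(a_1)$ is joined to its root with weight $\frac14\,1\{u_1=a_1\}$.
- For $i\ge2$, a word $(a_1,\dots,a_i)$ is joined to its parent with weight $\frac12\,1\{u_i=a_i\}$.
- In the $j$th pair of trees, the two leaves labelled $a$ are joined with weight $\frac12u_{h_j(a)}$.
- The direct weight $L_{12}$, specified below, has absolute value at most $1/4$.

The matrix $L$ is affine in the covariates. At every profile its absolute row sums are at most one, so $\|L\|\le1$. Put

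$$\omega=\frac{\kappa+1}2,\qquad \beta=\frac{\kappa-1}{\kappa+1}=\frac{2\rho}{1+\rho^2}.$$

Then $\omega(I-\beta L)$ has eigenvalues in $[1,\kappa]$ and constant diagonal.

At a given $u$, the only added nodes connected to nodes 1 and 2 form two disjoint paths between them, each with $2k$ interior nodes. The middle edge of path $j$ has sign $g_j(u)$.

Let $J$ be the tridiagonal matrix of order $2k$ with diagonal $1$ and off-diagonal $-\beta/2$. The determinant recursion gives

$$\det J=(1+\rho^2)^{-2k}\,\frac{1-\rho^{4k+2}}{1-\rho^2},\qquad (J^{-1})_{1,2k}=\frac{(\beta/2)^{2k-1}}{\det J}.$$

Take the Schur complement. The marginal precision matrix of $(Z_1,Z_2)$ has a diagonal that depends on neither the signs nor $L_{12}$. Its off-diagonal entry is

$$-\omega\beta\big[L_{12}+\theta\{g_1(u)+g_2(u)\}\big],\qquad \theta=\frac{\rho^{2k}}8\cdot\frac{1-\rho^2}{1-\rho^{4k+2}}\le\frac18. \tag{16}$$

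*The two hypotheses.* Under the null, set $L_{12}=0$. Let $2T-1$ equal $g_1(U)$ or $g_2(U)$ according to an independent fair coin. Then $A=0$ and $E\{\operatorname{Var}(T\mid U)\}=1/8$.

Under the alternative, let $T$ be a fair coin independent of $U$. Give all leaf-to-leaf edges in the first pair of trees weight $+1/2$, and set $L_{12}=2\theta(T-1)$. The bracket in (16) becomes $\theta\{2T-1+g_2(U)\}$. The only nonzero entries of $A$ are $A_{12}=A_{21}=-(\kappa-1)\theta$. Since

$$\rho^{2k}=\rho^2(b^{k-1})^{-1/\gamma(b)}\ge\rho^6\{(\log q)/n\}^{1/\gamma(b)},$$

the effect has the claimed size.

*Nodes 1 and 2 do not separate the hypotheses.* Condition on the observed $u^{(i)}$, and let $n_a$ subjects have address $a$. Under the random choice of $h_j(a)$, their values of $g_j$ form a uniformly chosen column of their sign matrix for pool $j$. These choices are independent over $(j,a)$.

The columns are independent and uniform on $\{-1,1\}^{n_a}$. So the expected chi-squared divergence of their empirical law from the uniform law is at most $3\cdot2^{n_a}/q$. Also $E2^{n_a}\le e^{n/K}\le q^{1/4}$.

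Kullback–Leibler divergence is bounded by chi-squared divergence and adds over independent coordinates. The expected divergence of all the values $g_j(u^{(i)})$ from independent fair signs is therefore at most

$$6Kq^{-3/4}\le6n^{-1/4}.$$

By Pinsker's inequality, we may replace them by fair signs independent of the $u^{(i)}$, at a total variation cost of $o(1)$.

After this replacement, the bracket in (16) is $\theta(2T-1+\xi)$ under both hypotheses. Here $T$ is a fair coin, $\xi$ is a fair sign, and $U,T,\xi$ are independent. The two mixture laws of the sample of $(U,T,Z_1,Z_2)$ are thus within $o(1)$ in total variation.

*Hiding the other nodes.* Replace each added node $v$ by its own group of $N=\lfloor(p-2)/K'\rfloor$ nodes. Draw independent uniform unit vectors $\xi_v\in\mathbb R^N$. Let $W$ be the isometry into $\mathbb R^p$ that fixes nodes 1 and 2 and sends $v$ to $\xi_v$ in its group. Set

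$$\Omega=\omega(I-\beta WLW^\top).$$

This preserves the eigenvalue bounds, the effect $A$ and the law of $(U,T,Z_1,Z_2)$. The diagonal stays constant because the columns of $W$ have disjoint supports.

Condition on a sample from the small graph. Let $y_v\in\mathbb R^n$ be $\sqrt\omega$ times the observations at node $v$. After the same scaling, the groups are independent $n\times N$ matrices

$$X_v=y_v\xi_v^\top+G_v(I-\xi_v\xi_v^\top),$$

with $G_v$ standard Gaussian. Their laws are invariant under right rotations. So the total variation distance between two such laws equals that between the laws of

$$X_vX_v^\top\overset d=y_vy_v^\top+\mathcal W,\qquad \mathcal W\sim\mathrm{Wishart}_n(N-1,I).$$

Rotate $y_v$ onto the first axis. The Schur complement $\mathcal W_{11}-\mathcal W_{12}\mathcal W_{22}^{-1}\mathcal W_{21}$ is $\chi^2_{N-n}$ and independent of $(\mathcal W_{12},\mathcal W_{22})$. Adding $y_vy_v^\top$ only shifts it by $\|y_v\|^2$. Its density is unimodal and bounded by $C(N-n)^{-1/2}$. Replacing $y_v$ by zero therefore costs at most $C\|y_v\|^2/\sqrt{N-n}$ in total variation.

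Since $E\|y_v\|^2\le\omega n$, replacing every $y_v$ costs at most

$$\frac{C\omega K'n}{\sqrt{N-n}}=O(n^{-1/8}),$$

where we used $K'\le8n^{5/4}$ and $p\ge n^6$.

After these replacements, the nodes other than 1 and 2 have one fixed law and are independent of everything else. The two mixture laws of the full sample are thus within $o(1)$ in total variation. Taking the two families to be the supports of the mixtures proves Theorem 2. ∎

Corollary 2 follows from Theorems 1 and 2, since $\gamma(C_0b)\ge2$.

For Corollary 3, let $b$ be the largest power of two not exceeding $n^{1/4}$. Code each address block by the $b-1$ nonconstant columns of a normalized Hadamard matrix. Then $U$ has entries $\pm1$, mean zero and identity covariance. For large $n$,

$$\{(\log q)/n\}^{1/\gamma(b)}\ge\rho^{2\log n/\log b}\ge\rho^9,$$

and Theorem 2 gives the result. ∎
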